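# Certified Smoothing of Stochastic Predictors with Θ(d + k) Mixture Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-modal prediction is usually consumed as a finite weighted list of outcomes. Clustered α-smoothing certifies such a mixture, but only for boxes, for a partition built at the clean input, and up to a confidence level. We ask how many components are needed to obtain the certificate of Gaussian smoothing deterministically and for all regions at once, without losing modes. For $d$-dimensional inputs and $k$ modes, the answer is $\Theta(d+k)$ at any fixed small accuracy, whatever the output dimension. Each component costs one evaluation of the base predictor, so $\ell_2$ smoothing can be derandomized with $O(d)$ evaluations per input. If only a dimension-free certificate is required, the threshold is sharp: $(1+\gamma)(d+2)$ components suffice for every $\gamma>0$, and $d$ do not. The proof samples in one extra dimension and uses percolation to find a Lipschitz surface on which the sample is good everywhere.

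## 1 Introduction

Stochastic predictors used in driving and control describe several distinct futures, and a planner needs the probability of each to withstand perturbations of the input. Randomized smoothing [2, 3] gives such guarantees for black-box models. Its regression variants [5, 6], however, aggregate the noisy predictions into one point and so erase the modes.

Figueiredo et al. [1] avoid this collapse by smoothing within clusters and returning a mixture. Their certificate covers unions of boxes and rests on Monte Carlo confidence bounds. It also requires the attacked input to be clustered with the partition built at the clean input, which a deployed system does not see. They leave input-dependent partitions open.

These restrictions would disappear if the finite mixture itself were a robust function of the input. Existing constructions give either few components or a strong certificate. Barycentric coordinates in the Freudenthal triangulation [20] use $d+1$ components, but certify an $\ell_2$ radius smaller than the Gaussian one by a factor of order $\sqrt d$. The deterministic $\ell_1$ certificates of Levine and Feizi [7] lose the same factor in $\ell_2$. Random partitions [10, 11, 12] attain the Gaussian order, but provide no polynomial bound on the number of components. Recent reductions of the sampling cost use surrogate estimates or marginal guarantees [8, 9]. To our knowledge, no deterministic black-box scheme with polynomially many evaluations was known to certify a dimension-free $\ell_2$ radius.

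We obtain both properties with *sparse smoothing*. The base predictor is queried at fixed points, and only the mixture weights depend on the input. The points form a Poisson process, as in correlated sampling [11, 15]. Making such a sample good at every input by a union bound or the local lemma leads to $d\log d$ components, as in the classical covering theorems [13, 14]. We remove the logarithm by adding a coordinate that the predictor ignores and steering around the bad samples in that coordinate. This step adapts Lipschitz percolation [16] and the multiscale "islands" argument of Gács, in the form given in [17].

Our contributions are: (i) a deterministic mixture with $O(d+k)$ components that nearly attains the Gaussian certificate for every region and preserves $k$ modes at every input; (ii) matching lower bounds and a sharp threshold at $d$ components; and (iii) a trimming rule that is recomputed at each input and, for separated modes, is certified with probability one.

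## 2 Preliminaries on randomized smoothing

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(u,r)$ for an open ball, and $a_\pm=\max(\pm a,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $C$ denotes absolute constants that may change between occurrences. The output space $\mathcal Y\subseteq\mathbb R^q$ carries an arbitrary norm. We write $\mathrm{TV}$ for total variation and $\mathbb W_1$ for the 1-Wasserstein distance. The error of the best $k$-mode summary of a distribution $\mu$ is
$$e_k(\mu)=\inf_{\mathcal C\subseteq\mathcal Y,\ \#\mathcal C\le k}\int \operatorname{dist}(y,\mathcal C)\,d\mu(y).$$

**Definition 1 (Stochastic predictor).** A stochastic predictor is a jointly measurable map $(w,x)\mapsto h_w(x)\in\mathcal Y$, with $x\in\mathbb R^d$, together with a random parameter $\mathbf w\sim\mathbb P_{\mathbf w}$.

**Randomized smoothing.** Let $\mu_x$ be the law of $h_{\mathbf w}(x+\sigma\mathbf g)$, where $\mathbf g$ is an independent standard Gaussian vector. The Gaussian certificate [3, 4] states that $x\mapsto\Phi^{-1}(\mu_x(\mathcal R))$ is $1/\sigma$-Lipschitz for every region $\mathcal R$. In practice, $\mu_x(\mathcal R)$ can only be estimated.

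Under this exact bound, a weight that vanishes at one input vanishes at all inputs. A finite mixture therefore needs some slack. Put $I(p)=\varphi(\Phi^{-1}(p))$ and, for $0\le\beta\le\frac12$,
$$I_\beta(p)=I\big(\min\{p+\beta,\ 1-p+\beta,\ \tfrac12\}\big),\qquad \Psi_\beta(p)=\int_{1/2}^p\frac{da}{I_\beta(a)} .$$
Then $\Psi_0=\Phi^{-1}$ and $\Psi_{1/2}(p)=\sqrt{2\pi}\,(p-\frac12)$. For $p\ge\frac12+\beta$, we have $\Psi_\beta(p)\ge\Phi^{-1}(p-\beta)$.

## 3 Sparse Smoothing

**Definition 2 (Sparse smoothing).** A *scheme* is a countable family of query points $z_i\in\mathbb R^d$, parameters $w_i$, and continuous weights $\pi_i:\mathbb R^d\to[0,1]$ with $\sum_i\pi_i=1$. Its prediction at $x$ is
$$\nu_x=\sum_i\pi_i(x)\,\delta_{h_{w_i}(z_i)} .$$
It has *size* $M$ if at most $M$ weights are nonzero at each input. It has *range* $\rho$ if $\pi_i(x)>0$ implies $|x-z_i|\le\rho$. It is *$L$-Lipschitz* if $\frac12\sum_i|\pi_i(x)-\pi_i(x')|\le L|x-x'|$ for all $x,x'$.

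**Remark 1 (Relation with Monte Carlo smoothing).** Freezing the noise samples in [1, 3] does not give a scheme. The queries $x+\sigma g_i$ then move with $x$, and a black-box predictor may change arbitrarily between them. The benchmark set by Gaussian noise is a range of about $\sigma\sqrt d$ and a Lipschitz constant of $1/(\sigma\sqrt{2\pi})$.

**Robustness guarantees.** Our main result meets this benchmark with linear size.

**Theorem 3.1 (Robustness certification for sparse smoothing).** *Let $\epsilon,\beta\in(0,\frac12]$, $\sigma>0$ and $k\in\mathbb N_{>0}$. Fix a stochastic predictor and a family $\mathcal T$ of at most $2^k$ measurable regions. There is a scheme with*
$$M\le e^{C/\beta}\,(d+k)\,\frac{\log(1/\epsilon)}{\epsilon^2},\qquad \rho\le\sigma\Big(\sqrt d+C\sqrt{\log(1/\epsilon)+1/\beta}\Big)$$
*that has the following properties at all inputs.*

1. *For every index set $S$, the map $x\mapsto\Psi_\beta\big(\sum_{i\in S}\pi_i(x)\big)$ is $(1+\epsilon)/\sigma$-Lipschitz.*
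2. *$|\nu_x(\mathcal R)-\mu_x(\mathcal R)|\le\epsilon$ for every $\mathcal R\in\mathcal T$.*
3. *If $\mathcal Y$ has finite diameter $\Delta$, then $\mathbb W_1(\nu_x,\mu_x)\le 2e_k(\mu_x)+\epsilon\Delta$.*

All proofs are in Appendix A. Taking $S=\{i:h_{w_i}(z_i)\in\mathcal R\}$ in property 1 gives, for $|x'-x|\le r$,
$$\nu_{x'}(\mathcal R)\ \ge\ \underline p(\mathcal R):=\Psi_\beta^{-1}\Big(\max\Big\{\Psi_\beta(\nu_x(\mathcal R))-\frac{(1+\epsilon)r}{\sigma},\ \Psi_\beta(0)\Big\}\Big). \tag{1}$$
The region may have any shape and any number of pieces, and it may be chosen after seeing $\nu_x$. The value $\nu_x(\mathcal R)$ is a finite sum, so no confidence level is involved. Since property 1 concerns only the weights, (1) remains valid if the predictor is replaced by any other.

For a classifier, a class of weight $p>\frac12+\beta$ keeps its majority within radius $\sigma\Phi^{-1}(p-\beta)/(1+\epsilon)$. This is a deterministic form of the radius in [3].

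Property 3 rules out mode collapse, even though the $k$ modes may vary with the input. The choice $\beta=\frac12$ removes the exponential factor from $M$ and gives a $(1+\epsilon)/(\sigma\sqrt{2\pi})$-Lipschitz scheme. Regions in $\mathcal T$ then still inherit the Gaussian certificate through property 2, with additive errors $\epsilon$.

**Optimality.** Neither the order $d+k$ nor the Gaussian constant can be improved.

**Proposition 3.2 (Lower bounds).**

*(a) Every scheme of finite range has size at least $d+1$. Moreover, for all $d,k,\sigma$, there is a predictor for which every TV-continuous family of $M$-atom distributions satisfying property 3 with $\epsilon=\frac14$ has $M\ge\max\{d+1,k/2\}$.*

*(b) Every $L$-Lipschitz scheme of size $M$ and range $\rho$ satisfies*
$$L\rho\ \ge\ \sqrt{\frac d{2\pi}}\ \sqrt{1+\Big(\frac\pi2-1\Big)\frac dM}.$$

The order $L\rho\asymp\sqrt d$ is already attained just above the topological minimum in (a).

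**Theorem 3.3 (Sharp threshold).** *For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ such that, for all $d$ and $\rho>0$, some scheme of range $\rho$ and size at most $(1+\gamma)(d+2)$ is $C_\gamma\sqrt d/\rho$-Lipschitz.*

Geometrically, one partition of unity on $\mathbb R^d$ can have both nearly minimal multiplicity and a Lipschitz constant of the isoperimetrically optimal order.

## 4 Algorithm

Trimming outliers can raise the certified probability above (1). The following rule does so using only the mixture at the observed input. Its descent step is a variant of quick shift [18].

**Algorithm 1 (Partition-free clustered smoothing at $x$, with $0<\alpha\le\frac12$).**

1. Evaluate $h_{w_i}(z_i)$ for the indices with $\pi_i(x)>0$, and form $\nu_x$.
2. Give each atom the smallest closed ball centered at it with $\nu_x$-mass at least $2\alpha$.
3. From each atom, repeatedly move to an atom of the current ball whose own ball has strictly smaller radius. Use any fixed selection rule, and stop when no move is possible.
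4. Send the mass of the starting atom to the coordinate-wise median of $\nu_x$ on the final ball. Return the resulting mixture $\tilde\nu_x$.

**Proposition 4.1 (Certification with input-dependent clusters).** *Use the scheme of Theorem 3.1, and let $\underline p$ be given by (1). Let $\mathcal R_l$ be finitely many closed axis-aligned boxes, with union $\tilde{\mathcal R}$, such that $\operatorname{dist}(\mathcal R_l,\mathcal R_{l'})>3\operatorname{diam}\mathcal R_l$ whenever $l\ne l'$. Suppose that $\underline p(\tilde{\mathcal R})>1-\alpha$ and that $\underline p(\mathcal R_l)\ge2\alpha$ for all $l$. Then, for every $|x'-x|\le r$,*
$$\tilde\nu_{x'}(\tilde{\mathcal R})=1\qquad\text{and}\qquad\tilde\nu_{x'}(\mathcal R_l)\ge\underline p(\mathcal R_l)\quad\text{for all }l .$$

The algorithm is not told the clean input, the boxes or their number. For separated modes, this answers the question about input-dependent partitions in [1].

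## 5 Limitations

The theorems count evaluations of the base predictor. They give no efficient way to construct the scheme or to find its active points. The constants are large, and we report no experiments. The cost of approaching the Gaussian constant is determined only between $d/\epsilon$ and $d\epsilon^{-2}\log(1/\epsilon)$, and we do not know the best dependence on $\beta$. The lower bounds concern mixtures that are continuous in total variation, and do not cover every deterministic defense. Proposition 4.1 needs separated boxes, although (1) does not.

## 6 Conclusion

At fixed accuracy, $\Theta(d+k)$ components are necessary and sufficient for a deterministic mixture to preserve $k$ modes and carry the Gaussian certificate for all regions. The main remaining question is whether such weights can be computed in time polynomial in $d$.

## A Technical Proofs

### A.1 Proof of Theorem 3.1

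Rescale so that $\sigma=1$. Put $n=d+1$, and write $\bar u$ for the first $d$ coordinates of $u\in\mathbb R^n$.

Given $\eta\in(0,\frac12]$, fix a maximal set $\mathcal N\subset\mathbb R^n$ with pairwise distances at least $\eta$. The balls $B(u,\eta)$, $u\in\mathcal N$, cover $\mathbb R^n$. A ball of radius $r\ge\eta$ contains at most $(3r/\eta)^n$ points of $\mathcal N$.

A *label* is a triple $\xi=(z,\theta,w)$ with $z\in\mathbb R^n$ and $\theta\in\mathbb R$. Define
$$\lambda(d\xi)=(2\pi)^{-n/2}e^{-\theta}\,dz\,d\theta\,\mathbb P_{\mathbf w}(dw),\qquad b_u=z-u,\qquad \ell_u=\theta-\tfrac12|z-u|^2 .$$
For every $u$, the image of $\lambda$ under $(b_u,\ell_u,w)$ is the product measure
$$N(0,\mathrm{Id}_n)\otimes e^{-\ell}d\ell\otimes\mathbb P_{\mathbf w}. \tag{2}$$

For vectors $v_1,v_2$ of norm at most 2, set
$$G_u=2+|\langle b_u,v_1\rangle|+|\langle b_u,v_2\rangle|,\qquad E_u=\{\ell_u\ge-G_u\}.$$
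A function $f$ of the label is *$K$-local at $u$* if $|f|\le KG_u\mathbf 1_{E_u}$ for some such $v_1,v_2$. For $a\ge0$ and any choice of these vectors,
$$\int_{E_u}e^{aG_u}d\lambda=\mathbb E\,e^{(1+a)G_u}\le e^{C(1+a)^2},\qquad \lambda(E_u\cap E_{u'})\le Ce^{-|u-u'|^2/16}. \tag{3}$$
The first bound follows from (2). For the second, let $v=(u'-u)/|u'-u|$. One of $\langle b_u,v\rangle$ and $\langle b_{u'},-v\rangle$ is at least $|u-u'|/2$. Each event has Gaussian probability at most $e^{-|u-u'|^2/8}$, and Cauchy–Schwarz gives the bound.

We first prove the lemma that underlies both theorems.

**Lemma A.1.** *Let $s\in(0,\frac12]$, $K\ge1$ and $0<m\le ne^{K^2}$. For each $u\in\mathcal N$, let $\mathcal F_u$ be a finite family of functions that are $K$-local at $u$, with costs $c(f)$ satisfying $\sum_{f\in\mathcal F_u}e^{-c(f)}\le1$. Let $X$ be a Poisson process of intensity $m\lambda$. Almost surely, there is an $s$-Lipschitz function $\tau:\mathbb R^d\to\mathbb R$ such that*
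$$\sum_{\xi\in X}f(\xi)\le m\int(e^f-1)\,d\lambda+c(f)+H,\qquad H=n\log\frac{CK}{\eta s^2}, \tag{4}$$
*whenever $f\in\mathcal F_u$ and $B(u,\eta)$ meets the graph of $\tau$.*

*Proof.* Set $D_0=C_0K$, with $C_0$ a large absolute constant, and $D_{j+1}=2^{j+8}D_j/s$. Let $Z_0$ be the set of points of $\mathcal N$ at which (4) fails for some $f$, and define
$$Z_{j+1}=\{u\in Z_j:\ 3D_j\le|u-u'|\le D_{j+1}/2\ \text{ for some }u'\in Z_j\}.$$

*Step 1: witnesses.* The 0-witness rooted at $u\in\mathcal N$ is $\{u\}$. A $(j+1)$-witness rooted at $u$ is a union of $j$-witnesses rooted at $u$ and $u'$, where $3D_j\le|u-u'|\le D_{j+1}/2$. Every point of $Z_j$ roots a $j$-witness contained in $Z_0$.

By induction, a $j$-witness lies within $D_j$ of its root, so the halves of a $(j+1)$-witness are at least $D_j$ apart. A $j$-witness therefore has $2^j$ points. Seen from any one of them, the others form groups $i=0,\dots,j-1$, where group $i$ has $2^i$ points at distance at least $D_i$.

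The largest number $N_j$ of $j$-witnesses with a given root satisfies $N_{j+1}\le N_j^2(3D_{j+1}/\eta)^n$. Hence
$$2^{-j}\log N_j\le n\sum_{i\ge1}2^{-i}\log\frac{3D_i}\eta\le n\log\frac{CK}{\eta s^2}. \tag{5}$$

*Step 2: approximate independence.* Fix a $j$-witness $W$ and functions $f_u\in\mathcal F_u$ for $u\in W$. Put
$$F=\sum_{u\in W}f_u,\qquad Q=e^F-1-\sum_{u\in W}(e^{f_u}-1).$$
If a label lies in at most one $E_u$, then $Q=0$. If it lies in $N\ge2$ of them, the AM–GM inequality gives
$$Q\le e^F+N\le2\sum_{u:\ \xi\in E_u}e^{NKG_u}.$$
For each $u$ in this sum, let $i$ be the last group, seen from $u$, that contains a point $u'$ with $\xi\in E_{u'}$. Then $N\le2^{i+1}$. Summing over $u,i,u'$ and using Cauchy–Schwarz with (3),
$$\int Q\,d\lambda\le2^j\sum_{i\ge0}C\,2^i\exp\Big(C4^iK^2-\frac{D_i^2}{32}\Big)\le2^je^{-K^2},$$
because $D_i\ge2^iC_0K$.

Now use the Poisson identity $\mathbb E\exp\sum_XF=\exp\big(m\int(e^F-1)d\lambda\big)$. By Markov's inequality, all the chosen $f_u$ violate (4) with probability at most $\exp\big(2^j(n-H)-\sum_uc(f_u)\big)$. Sum over the choices of $f_u$ and over witnesses. By (5), a large enough constant in $H$ gives
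$$\mathbb P(u\in Z_j)\le e^{-n2^j}.$$
Since $\log D_j$ grows only quadratically in $j$, the Borel–Cantelli lemma yields an almost surely finite $j_0$ such that
$$Z_j\cap B(0,D_{j+1})=\emptyset\qquad\text{for all }j\ge j_0. \tag{6}$$

*Step 3: the surface.* First replace $Z_0$ by a finite subset and recompute the sets $Z_j$. They can only shrink, so (6) persists, and $Z_J=\emptyset$ for some $J\ge j_0$. Starting from $\tau_J=0$, we construct $s2^{-j}$-Lipschitz functions $\tau_j$ such that
$$|a-\tau_j(x)|>D_j\qquad\text{for all }(x,a)\in Z_j. \tag{7}$$
Given $\tau_{j+1}$, let $A=\{(x,a)\in Z_j:|a-\tau_{j+1}(x)|\le D_j\}$, and let $\bar A$ be its projection to $\mathbb R^d$. By (7) for $j+1$, the set $A$ is disjoint from $Z_{j+1}$. Define
$$\tau_j(x)=\tau_{j+1}(x)+16D_j\big(1-8\operatorname{dist}(x,\bar A)/D_{j+1}\big)_+ .$$
The added term, which is zero if $A$ is empty, is $s2^{-j-1}$-Lipschitz.

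Suppose $(x,a)\in Z_j$ violates (7). The added term is nonzero at $x$, since otherwise $(x,a)\in A$, which would make it nonzero. So some $(x',a')\in A$ has $|x-x'|<D_{j+1}/8$. The two points are then within $D_{j+1}/4+18D_j\le D_{j+1}/2$ of each other. As $(x',a')\notin Z_{j+1}$, they are in fact within $3D_j$. It follows that $|a-\tau_{j+1}(x)|\le6D_j$, while the added term exceeds $15D_j$. This contradiction proves (7).

For $j\ge j_0$, downward induction gives $\tau_j(0)=0$. Indeed, if $\tau_{j+1}(0)=0$, a point of $A$ projecting within $D_{j+1}/8$ of the origin would contradict (6). Thus $|\tau_0(0)|\le16\sum_{j<j_0}D_j$, whichever finite subset was chosen.

Exhaust $Z_0$ by finite subsets and apply the Arzelà–Ascoli theorem. The limit $\tau$ is $s$-Lipschitz and satisfies $|a-\tau(x)|\ge D_0>2\eta$ on $Z_0$. Its graph therefore misses $B(u,\eta)$ for every $u\in Z_0$. ∎

We now prove Theorem 3.1.

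*Proof.* Put $T=1/\beta$, and let $O^*(\cdot)$ hide factors $e^{CT}$. Set
$$\eta=\epsilon e^{-C_1T},\qquad m=(n+k)\eta^{-2}\log(1/\eta),\qquad \rho=\sqrt{n+2}+2\sqrt{\log(1/\eta)},$$
where the absolute constant $C_1$ is chosen last. Define
$$\psi(\ell)=e^{\min(\ell_+,T)}-1,\qquad\psi'(\ell)=e^\ell\,\mathbf 1_{[0,T]}(\ell).$$
Then $\int\psi e^{-\ell}d\ell=\int\psi'e^{-\ell}d\ell=T$ and $\psi'\le\psi+\mathbf 1_{\ell\ge0}$. The variation of $\psi'$ is the measure $\kappa=\delta_0+e^a\mathbf 1_{(0,T)}(a)\,da+e^T\delta_T$, which has mass $2e^T$.

*Step 1: tests.* Choose a set $V$ of at most $(C/\eta)^n$ vectors of norm $1+\eta$ whose convex hull contains the unit ball.

For $u\in\mathcal N$, let $\mathcal A_u$ contain the constant function 1 and the indicators of the regions in $\mathcal T$. If $0<\Delta<\infty$, choose a set $\mathcal C_u\subseteq\mathcal Y$ of at most $k$ centers whose cost is within $\eta\Delta$ of $e_k(\mu_{\bar u})$. Add to $\mathcal A_u$ the function $\operatorname{dist}(\cdot,\mathcal C_u)/\Delta$ and the indicators of all unions of Voronoi cells of $\mathcal C_u$.

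Write $\ell=\ell_u$, $b=b_u$, and $\Gamma(t)=\mathbb E(g-t)_+$ for a standard normal $g$. Consider the following tests, where $v,v_1,v_2\in V$, $t\in\eta\mathbb Z\cap[0,T]$ and $\phi\in\mathcal A_u$. Their integrals follow from (2).

| | Test | Integral against $\lambda$ |
|---|---|---|
| (a) | $\mathbf 1_{\ell\ge0}$ | $1$ |
| (b) | $\psi'(\ell)\langle b,v\rangle$ | $0$ |
| (c) | $\psi'(\ell)(\langle b,v\rangle-t)_+$ | $T\,\Gamma(t)+O^*(\eta)$ |
| (d) | $\int(G_u-\lvert\ell-a\rvert/\eta)_+\,\kappa(da)$ | $O^*(\eta)$ |
| (e) | $\psi(\ell)\,\phi(h_w(\bar z))$ | $T\int\phi\,d\mu_{\bar u}$ |

Call a label *retained* if $\theta\le\rho^2/2$, and set every test to zero on the other labels. On $\{\ell\ge0\}$, the variable $2\theta=|b|^2+2\ell$ has the $\chi^2_{n+2}$ law, so the discarded part has measure at most $\eta^2$. By Cauchy–Schwarz, the integrals in (a), (b), (c) and (e) change by $O^*(\eta)$. The integral in (d) can only decrease.

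Every test is $2e^T$-local, and the logarithm of the number of tests at $u$ is at most $Cm\eta^2$. Apply Lemma A.1 to $\pm\eta$ times the tests, with equal costs, $s=\eta$ and $K=m/n$. Then $H\le Cm\eta^2$. For these functions, (3) gives $\int(e^f-1-f)\,d\lambda=O^*(\eta^2)$.

Dividing (4) by $m\eta$, we conclude that whenever $B(u,\eta)$ meets the graph of $\tau$, the sum of each test, divided by $m$, is within $O^*(\eta)$ of its value in the table. From now on, all sums run over the retained labels of $X$.

*Step 2: from the net to the balls.* Tests (b), (c) and (d) are convex in their vector parameters, so the upper bounds on their sums extend to all vectors of norm at most 1. Rounding $t$ down extends the bound for (c) to all $t\in[0,T]$.

Let $u'=u+\eta v_1$ with $|v_1|<1$, and let $v$ be a unit vector. Then
$$|\ell_{u'}-\ell_u|\le\eta\,(1+|\langle b_u,v_1\rangle|),\qquad |b_{u'}-b_u|\le\eta. \tag{8}$$
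Take $v_2=v$ in (d). For $a$ between $\ell_u$ and $\ell_{u'}$, its integrand is at least $1+|\langle b_u,v\rangle|$. So (d) dominates both
$$|\psi'(\ell_{u'})-\psi'(\ell_u)|\,(1+|\langle b_u,v\rangle|)\qquad\text{and}\qquad|\mathbf 1_{\ell_{u'}\ge0}-\mathbf 1_{\ell_u\ge0}|.$$
Consequently, throughout $B(u,\eta)$,
$$\begin{aligned}
\#\{\xi:\ell_{u'}\ge0\}&\le m\,(1+O^*(\eta)),\\
\Big|\sum\psi'(\ell_{u'})\langle b_{u'},v\rangle\Big|&\le m\,O^*(\eta),\\
\sum\psi'(\ell_{u'})(\langle b_{u'},v\rangle-t)_+&\le m\,(T\,\Gamma(t)+O^*(\eta)).
\end{aligned}\tag{9}$$
The gradient of $u'\mapsto\ell_{u'}$ is $b_{u'}$. Integrate the last bound, with $t=0$ and both signs of $v$, along the segment from $u$ to $u'$. Together with (e) for $\phi=1$, this gives
$$\sum|\psi(\ell_{u'})-\psi(\ell_u)|\le m\,O^*(\eta),\qquad P(u'):=\sum\psi(\ell_{u'})=m\,(T+O^*(\eta)). \tag{10}$$

*Step 3: the scheme.* Give a retained label $\xi=(z,\theta,w)$ the query point $\bar z$, the parameter $w$, and the weight
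$$\pi_\xi(x)=\psi(\ell_{u'})/P(u'),\qquad u'=(x,\tau(x)).$$
By (9), the size is at most $2m$. A positive weight forces $|z-u'|^2<2\theta\le\rho^2$, so the range is at most $\rho$. Almost surely, only finitely many labels are active on each bounded set.

*Step 4: property 1.* Lift a segment $[x,x']$ to the graph of $\tau$. The lifted curve has length at most $(1+\eta)|x-x'|$. Parametrize it by arc length, with tangent $v$.

Almost everywhere, the derivative of $\psi(\ell)$ along the curve is $\psi'(\ell)\langle b,v\rangle$. This includes the level sets $\ell\in\{0,T\}$, on which both quantities vanish almost everywhere.

Let $p=\sum_{\xi\in S}\pi_\xi$. For $t\in[0,T]$,
$$\sum_S\psi'(\ell)\langle b,v\rangle\le\sum\psi'(\ell)(\langle b,v\rangle-t)_++t\,\big(pP+\#\{\xi:\ell\ge0\}\big).$$
By (9) and (10), we have $|\dot P|/P=O^*(\eta)$, and hence
$$\dot p\le\Gamma(t)+t(p+\beta)+O^*(\eta).$$
If $p\le\frac12$, choose $t=-\Phi^{-1}(\min\{p+\beta,\frac12\})$, which lies in $[0,T]$. Since $\Gamma(t)=\varphi(t)-t\Phi(-t)$, the bound becomes $I_\beta(p)+O^*(\eta)$.

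Reversing $v$ and complementing $S$ give the same bound on $|\dot p|$ for every $p$. As $I_\beta\ge\beta/C$, the function $\Psi_\beta(p)$ changes at rate at most $1+O^*(\eta)$. Property 1 follows when $C_1$ is large.

*Step 5: properties 2 and 3.* Given $x$, choose $u\in\mathcal N$ within $\eta$ of $(x,\tau(x))$. Then $\mathrm{TV}(\mu_x,\mu_{\bar u})\le\eta$. By (e) and (10),
$$\Big|\int\phi\,d\nu_x-\int\phi\,d\mu_x\Big|=O^*(\eta)\qquad\text{for all }\phi\in\mathcal A_u .$$
This proves property 2.

For property 3, move both distributions to their nearest centers in $\mathcal C_u$. Each move costs at most $e_k(\mu_x)+O^*(\eta)\Delta$. The two images differ by $O^*(\eta)$ in total variation, and so by $O^*(\eta)\Delta$ in $\mathbb W_1$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Proposition 3.2

*Proof of (a).* Lebesgue's covering theorem [19] states that if finitely many relatively open sets cover a $d$-cube and none meets two opposite faces, then some point lies in $d+1$ of them. For the first claim, apply it to a finite subcover, by sets $\{\pi_i>0\}$, of a cube of side greater than $2\rho$.

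Next, let $\mathcal Y=[0,1]^d$ with the maximum norm. Let $h(x)$ be the coordinate-wise projection of $x/A$ onto $\mathcal Y$, where $A=16\sigma\sqrt d$. For $u\in\mathcal Y$, both $e_k(\mu_{Au})$ and $\mathbb W_1(\mu_{Au},\delta_u)$ are at most $\frac1{16}$. Property 3 then gives $\mathbb W_1(\nu_{Au},\delta_u)\le\frac7{16}$. Hence the sets
$$U_y=\{u:\ \nu_{Au}(\{y\})>0,\ \|u-y\|_\infty<\tfrac12\}$$
cover the cube. They are relatively open by TV-continuity, and none meets opposite faces. Thus $M\ge d+1$.

Finally, let the predictor be uniform on $k$ points at mutual distance 1. Each atom of $\nu_x$ is at distance less than $\frac12$ from at most one of them. So $\frac12(1-M/k)\le\frac14$, that is, $M\ge k/2$. Use whichever of the two predictors gives the larger bound. ∎

*Proof of (b).* Integration by parts gives
$$\rho\int|\nabla\pi_i|\ \ge\int\langle\nabla\pi_i(x),z_i-x\rangle\,dx=d\int\pi_i .$$
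Sum over $|z_i|\le r+\rho$ to obtain $\rho\int_{B(0,r+2\rho)}\sum_i|\nabla\pi_i|\ge d\operatorname{vol}B(0,r)$. Letting $r\to\infty$ shows that $\operatorname{ess\,sup}\sum_i|\nabla\pi_i|\ge d/\rho$.

Consider a point where all the weights are differentiable. A vanishing weight has zero gradient, so at most $M$ gradients $a_i$ are nonzero. Let $t_{ij}$ be the cosines of the angles between them.

For all signs $s_i$, we have $|\sum s_ia_i|\le2L$. Take $s_i=\operatorname{sign}\langle a_i,\mathbf g\rangle$ and use Sheppard's formula $\mathbb E s_is_j=\frac2\pi\arcsin t_{ij}$. Since $t\arcsin t\ge t^2$,
$$4L^2\ge\frac2\pi\Big[\sum_{i,j}|a_i||a_j|t_{ij}^2+\Big(\frac\pi2-1\Big)\sum_i|a_i|^2\Big].$$
The first sum is the squared Frobenius norm of $\sum_ia_ia_i^\top/|a_i|$, so it is at least $(\sum|a_i|)^2/d$. The second is at least $(\sum|a_i|)^2/M$. Taking the essential supremum proves the claim. ∎

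### A.3 Proof of Theorem 3.3

*Proof.* We use the notation of A.1. It suffices to obtain size $(1+3\gamma)(d+2)$, range $\sqrt{2n+6}$ and Lipschitz constant $C_\gamma$. The theorem then follows by rescaling and replacing $\gamma$ with $\gamma/3$.

Let $\eta$ be small in terms of $\gamma$, and put $\Lambda=\log(1/\eta)$. Below, $o(1)$ refers to $\eta\to0$, uniformly in $n$. Retain the labels with $\theta\le n+3$. Apply Lemma A.1 with $s=\frac12$, $K=\Lambda$ and $m=20n\Lambda$, so that $H=(1+o(1))n\Lambda$. We use three families of functions, each taking one third of the sum $\sum e^{-c(f)}$.

*Counts.* Use $\mathbf 1_{\ell_u\ge-1}$ and $-\mathbf 1_{\ell_u\ge1,\ \theta\le n+3}$. The first set has measure $e$. The second has measure $e^{-1}\mathbb P(\chi^2_{n+2}\le2n+4)\ge1/(2e)$. By (4), at most $5m$ labels have $\ell_u\ge-1$, and at least $2n$ retained labels have $\ell_u\ge1$.

*Windows.* For $a\in\eta\mathbb Z\cap[0,\Lambda+2]$, put $J_a=[a-2\eta\Lambda,a+2\eta\Lambda]\cup[\Lambda,\infty)$. Use $f=(\Lambda-2\log\Lambda)\mathbf 1_{\ell_u\in J_a}$. Since $\lambda(\ell_u\in J_a)\le C\eta\Lambda$, we have $m\int(e^f-1)d\lambda\le Cn$. Also $c(f)=(1+o(1))\Lambda$. Thus at most $(1+\gamma)(n+1)$ labels have $\ell_u\in J_a$.

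*Large slopes.* Let
$$q_v=\big(|\langle b_u,v\rangle|-\Lambda/2-(\ell_u)_-\big)_+ .$$
Use $f=8q_v/\gamma$ for at most $5^n$ vectors $v$ of norm 2 whose convex hull contains the unit ball. By (2), $\int(e^f-1)d\lambda=o(1)$. By (4) and convexity,
$$\sum q_v\le\gamma n\Lambda/4\qquad\text{for all }|v|\le1. \tag{11}$$

Fix a ball $B(u,\eta)$ that meets the graph of $\tau$, and a point $u'=u+\eta v_1$ in it. Consider a label with $\max(\ell_u,\ell_{u'})\ge0$. By (8), $(\ell_u)_-\le\eta(1+|\langle b_u,v_1\rangle|)$, so
$$q_{v_1}\ge(1-\eta)|\langle b_u,v_1\rangle|-\eta-\Lambda/2. \tag{12}$$
Call such a label *fast* if $|\ell_{u'}-\ell_u|>\eta\Lambda$. By (8) and (12), a fast label has $q_{v_1}\ge\Lambda/4$. By (11), at most $\gamma n$ labels are fast.

Inequality (12) also gives $(\ell_u)_-\le q_{v_1}+1$, and therefore $|\langle b_{u'},v\rangle|\le q_v+q_{v_1}+\Lambda$ for unit $v$. At most $5m+\gamma n$ labels have $\ell_{u'}\ge0$. Hence
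$$\sum_{\ell_{u'}\ge0}|\langle b_{u'},v\rangle|\le C_\gamma n. \tag{13}$$

Give each retained label the weight
$$\pi_\xi(u')=\frac1{\gamma n}\min\Big\{1,\frac{(\ell_{u'}-a)_+}\eta\Big\},$$
where $a\ge0$ is chosen to make the total equal to 1. Such an $a$ exists, because at $a=0$ at least $2n-\gamma n\ge\gamma n$ labels have full weight. By monotonicity, the weights do not depend on which solution $a$ is used.

At most $\gamma n$ labels have full weight. Every other active label has $\ell_{u'}\in(a,a+\eta)$. Apart from the fast labels, these all have $\ell_u$ in one of the windows. The size is therefore at most $2\gamma n+(1+\gamma)(n+1)\le(1+3\gamma)(d+2)$.

For fixed $a$, (13) shows that the weights are $C_\gamma$-Lipschitz in $\ell_1$ on $B(u,\eta)$. Readjusting $a$ moves all weights in the same direction, so it at most doubles their total change. The open balls cover the graph of $\tau$. Thus the weights $\pi_\xi(x,\tau(x))$, with query points $\bar z$, form the required scheme. ∎

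### A.4 Proof of Proposition 4.1

*Proof.* Fix $x'$, and put $\Delta_l=\operatorname{diam}\mathcal R_l$. By (1), each box has $\nu_{x'}$-mass at least $2\alpha$, and the mass outside $\tilde{\mathcal R}$ is less than $\alpha$. Every ball in Algorithm 1 therefore has more than half of its mass in $\tilde{\mathcal R}$.

Call an atom *attached* to $\mathcal R_l$ if its ball meets $\mathcal R_l$ and has radius at most $\Delta_l$. Every atom in $\mathcal R_l$ is attached to it. The ball of an attached atom lies within $2\Delta_l$ of $\mathcal R_l$, so it meets no other box. More than half of its mass is then in $\mathcal R_l$, and so is its coordinate-wise median.

After one move from an attached atom, the new ball has radius less than $\Delta_l$ and lies within $3\Delta_l$ of $\mathcal R_l$. It meets some box, which must be $\mathcal R_l$. Attachment is thus preserved, and $\tilde\nu_{x'}(\mathcal R_l)\ge\nu_{x'}(\mathcal R_l)\ge\underline p(\mathcal R_l)$.

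Finally, every terminal ball contains an atom of some $\mathcal R_l$. Its radius is at most that atom's radius, since otherwise another move would be possible. Its center is therefore attached to $\mathcal R_l$, and all the output mass lies in $\tilde{\mathcal R}$. ∎
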